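# Marginalized Frailty-Based Multi-State Models: Existence and Uniqueness under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biobanks follow their participants through disease onset and death, and such data are naturally summarized by population-level transition rates. A marginalized frailty model specifies these rates, for example by Cox models, and describes the within-person dependence separately. We determine when such a specification defines a process. We first show that the marginalized illness-death model of Gorfine et al. (2019) does not, in general, have its intended marginal hazards. We then prove that, when marginal hazards are taken to be rates given the current state, every progressive multi-state model can be marginalized in exactly one way. The frailty may be multivariate, time-varying and history-dependent, and no moments are required. With recovery or recurrent events, both existence and uniqueness can fail. A time-constant frailty vector is compatible with all rates and initial distributions if and only if its minimum along every cycle has a finite mean. Uniqueness and Hellinger stability hold under a moment of order $d+3/2$, where $d$ is the number of non-absorbing states that start empty. This exponent is sharp for every $d$.

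## 1 Introduction

The UK Biobank (UKB) enrolled about half a million adults aged 40–69 and follows them through their health records. For any one disease, a participant's life is a path through three states: healthy, diseased and dead. Measured covariates do not explain all the variation in risk, so age at diagnosis and age at death remain dependent. This dependence is usually described by a frailty. In a standard frailty model, however, the regression coefficients compare people with the same unobserved frailty, whereas epidemiological statements concern rates in the population.

Gorfine et al. (2019) therefore sought an illness-death model with Cox population-level hazards and a separate frailty distribution for the dependence. They used one shared frailty, and named more flexible dependence as a direction for further work. Behind their proposal lies a general question. Given population-level rates and a description of how individuals differ, is there a process that has both, and is there only one? For parallel failure times, the analogous question is answered by the theorem of Sklar (1959). Event histories are harder, because the people at risk of a transition have been selected by all earlier transitions.

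Glidden and Self (1999) and Pipper and Martinussen (2003) marginalized frailty models for clustered failure times. Heagerty (1999, 2002) developed marginalized models in discrete time, where the equations can be solved at one time point after another. MacKenzie and Abrahamowicz (2002) generated a single failure time with a given marginal distribution and given hazard ratios. Zheng and Klein (1995) recovered the margins of two competing risks from a given copula. For semi-competing risks, Fine et al. (2001) joined latent failure times by a copula, while Xu et al. (2010) used a conditional Cox model whose marginal hazards involve the frailty parameter.

The closest mathematical results come from credit risk, where the problem is called inverting the Markovian projection. Alfonsi et al. (2016) proved existence and uniqueness for a pure birth process with a Markovian stochastic factor. Larsson and Long (2024) allowed a general exogenous factor. They proved existence for discrete jump distributions, and gave conditions for uniqueness for counting processes. Both works use factors bounded away from zero and infinity. This excludes the gamma, inverse Gaussian, log-normal and positive stable frailties.

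This paper makes three contributions. (i) We prove an analogue of Sklar's theorem for progressive multi-state models, with no moment, continuity or Markov assumption on the frailty (Theorem 1). It supplies a coherent version of the model sought by Gorfine et al. (2019), whose specification holds only in a special case (Lemma 1). (ii) For models with cycles we give a condition for existence that is also necessary for time-constant frailties (Theorem 2). (iii) We find the sharp moment exponent for uniqueness (Theorems 3 and 4).

Section 2 treats progressive models and Section 3 treats models with cycles. Section 4 draws the consequences for delayed entry, and Section 5 concludes. The proofs of the main results are in the Supplementary Material.

## 2 Methods: progressive models

### 2.1 The illness-death model

Label the states 1 (healthy), 2 (diseased) and 3 (dead). Let $\omega>0$ be a frailty with Laplace transform $\phi$, independent of the covariates $Z$. Given $(Z,\omega)$, the transition $j\to k$ has hazard $\omega\alpha_{jk}(t|Z)$ at age $t$. Write $A_{jk}$ for the integral of $\alpha_{jk}$, and $A_{1\cdot}=A_{12}+A_{13}$.

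Gorfine et al. (2019) require the hazards obtained by integrating out $\omega$ to equal $h_{0jk}(t)\exp(\gamma_{jk}^TZ)$. In particular, the hazard $h_{23}(t|t_1,Z)$ of death after a diagnosis at age $t_1$ must be free of $t_1$.

**Lemma 1.** *Let $\omega$ be non-degenerate, and let the $\alpha_{jk}$ be positive, continuous and integrable. Then $h_{23}(t|t_1,Z)$ is free of $t_1$ if and only if $\alpha_{23}=\alpha_{12}+\alpha_{13}$. For a gamma frailty with mean 1 and variance $\theta>0$, this forces $h_{23}=(1+\theta)(h_{12}+h_{13})$. If the three Cox models then hold on an open set of covariate values, necessarily $\gamma_{12}=\gamma_{13}=\gamma_{23}$.*

The proof is in Section S1. The formula for $\alpha_{23}$ in Lemma 1 of Gorfine et al. (2019) solves
$$-\phi^{(1)}\{A_{23}(t|Z)\}=\exp\Big\{-e^{\gamma_{23}^TZ}\int_0^th_{023}\Big\}.$$
For a frailty with mean 1, this gives the Cox form to a subject diagnosed at age $t_1=0$, but generally not to other subjects.

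Changing the frailty distribution cannot remove the difficulty. If $h_{23}$ is free of $t_1$, the observed process is Markov, and no dependence is left to describe. We therefore place the Cox model on the death rate among *all* people living with the disease at age $t$. Such rates were studied by Pepe and Cai (1993) and Datta and Satten (2001).

### 2.2 Models

Fix $Z$ and suppress it. Let $\mathcal S$ be a finite set of states, with finitely many transition types $e$. Type $e$ leads from state $e^-$ to state $e^+$. A loop, with $e^-=e^+$, represents a recurrent event. A state is *absorbing* if no type starts from it. The model is *progressive* if there is no directed cycle, where loops count as cycles.

Let $X(t)$, $0\le t\le\tau$, be the current state. Let $N_e(t)$ count transitions of type $e$, and put $Y_e(t)=I\{X(t-)=e^-\}$. A history is a finite sequence $x=(t_1,e_1,\dots,t_n,e_n)$ with $0<t_1<\dots<t_n$.

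A *dependence structure* has two parts. The first is a latent element $U$ with law $F$ on an arbitrary measurable space; it includes the initial state $X(0)$. The second is a collection of jointly measurable relative risks $\rho_e(t,u,x)\in(0,\infty)$. We write $\rho_e(t)$ for the value at $U$ and the history before $t$. Examples are a shared frailty $\rho_e=\omega$, correlated frailties $\rho_e=\omega_e$, and frailty processes $\rho_e=\omega_e(t)$. Each may be multiplied by effects of disease duration or of earlier events.

Given measurable baselines $\alpha_e(t)\in[0,\infty)$, the conditional intensities are
$$\lambda_e(t)=Y_e(t)\rho_e(t)\alpha_e(t).\tag{1}$$
Given $U$, the history on $[0,t]$ has density
$$L^\alpha_t=\prod_{i=1}^n\lambda_{e_i}(t_i)\,\exp\Big\{-\sum_e\int_0^t\lambda_e(s)\,ds\Big\}\tag{2}$$
with respect to $\nu$, the measure that is counting on sequences of types and Lebesgue on times. The total mass $\iint L_\tau^\alpha\,d\nu\,dF$ is at most 1. We call $\alpha$ *proper* if it equals 1, so that (1) defines a process with finitely many transitions. Put
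$$r_e^\alpha(t)=\iint\rho_e(t)Y_e(t)L_t^\alpha\,d\nu\,dF .$$
For proper $\alpha$, we have $r_e^\alpha=E(\rho_eY_e)$ and $EN_e(t)=\int_0^t\alpha_er_e^\alpha$. Throughout, $0\cdot\infty=0$.

Let $h_e\ge0$ be integrable functions on $[0,\tau]$, the desired *marginal rates*. A *marginalization* for $h$ is a proper $\alpha$ such that
$$EN_e(t)=\int_0^th_e(s)\,EY_e(s)\,ds\qquad\text{for all }e\text{ and }t.\tag{3}$$
Let $p_j(t)$ be the state probabilities of the Markov process with intensities $h$ and the same initial distribution. They are the unique solution of
$$p_j(t)=p_j(0)+\sum_{e^+=j}\int_0^tf_e-\sum_{e^-=j}\int_0^tf_e,\qquad f_e=h_e\,p_{e^-}.\tag{4}$$
Counting entries and exits shows that (3) implies $\Pr\{X(t)=j\}=p_j(t)$. The same count shows that, for proper $\alpha$, (3) is equivalent to
$$\alpha_e(t)\,r_e^\alpha(t)=f_e(t)\qquad\text{for all }e\text{ and almost all }t.\tag{5}$$
The value of $\alpha_e(t)$ is irrelevant when $p_{e^-}(t)=0$, and we set it to zero there. Uniqueness is always understood up to null sets.

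### 2.3 The marginalization theorem

The only condition is that a subject's cumulative relative risk can be made finite.

**Condition A.** There is a positive measurable function $a$ such that $\int_{t_n}^\tau\rho_e(t,u,x)a(t)\,dt<\infty$ for all $e$, $u$ and $x$. Here $t_n$ is the last time in $x$, or 0 if $x$ is empty.

This holds for every time-constant frailty vector and every frailty process with bounded paths, however heavy their tails.

**Theorem 1.** *In a progressive model, every dependence structure satisfying Condition A has exactly one marginalization for every choice of marginal rates.*

The proof is in Section S2. It also covers infinitely many states $1,2,\dots$, provided that all transitions lead upward, each state has finitely many exits, and the Markov process in (4) does not explode. Counting processes are a special case.

Multiplying $\rho_e$ by a positive function of $t$ leaves the resulting law unchanged. Only ratios of risks between people of the same age in the same state matter, and these ratios play the role of the copula. Conversely, take any progressive process with integrable marginal rates and positive intensities satisfying Condition A. It is of the form (1) with $U=X(0)$ and $\alpha=1$. Such a process is therefore determined by its initial distribution, marginal rates and risk ratios, and the three can be specified independently.

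In particular, for any frailty distribution there is exactly one illness-death model with marginal rates
$$h_e(t|Z)=h_{0e}(t)\exp(\gamma_e^TZ),\qquad e=12,13,23,\tag{6}$$
and no constraint links the parameters. Properness and (5) are Borel conditions on $(h,\alpha)$, so uniqueness makes $\alpha$ measurable in $Z$ (Kechris, 1995, Theorem 14.12).

### 2.4 Computational aspects

The baselines can be computed state by state, in the order in which the states can be visited.

**Proposition 1.** *In Theorem 1, suppose that the exits of all states preceding $j$ have been assigned their baselines. For the exits of $j$, start from $\alpha_e=0$ and iterate $\alpha_e\leftarrow f_e/r_e^\alpha$ simultaneously on $\{p_j>0\}$. If the $r_e^\alpha$ are initially finite almost everywhere, the iterates increase to the marginalization.*

For a shared frailty, with everyone healthy at age 0, the formulas of Gorfine et al. (2019) for $\alpha_{12}$ and $\alpha_{13}$ remain valid. The third baseline solves
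$$-\int_0^t\alpha_{12}(s)\,\phi^{(1)}\Big\{A_{1\cdot}(s)+\int_s^t\alpha_{23}\Big\}\,ds=p_2(t).$$
For the gamma frailty the iteration is
$$\alpha_{23}(t)\leftarrow\frac{f_{23}(t)}{(1+\theta)\int_0^tf_{12}(s)\,p_1(s)^\theta\,\{1+\theta p_1(s)^\theta\int_s^t\alpha_{23}\}^{-2-1/\theta}\,ds}.$$

## 3 Methods: models with recovery or recurrent events

### 3.1 Assumptions

When the graph has cycles, a few very frail subjects can produce many transitions, and the baselines feed back on one another. We control this by random envelopes.

**Condition B.** There are measurable functions $\underline\omega>0$ and $\omega_e<\infty$ of $U$ such that $\underline\omega\le\rho_e(t,U,x)\le\omega_e$ for all $e$, $t$ and $x$.

Put $\bar\omega=1\vee\max_e\omega_e$. A time-constant frailty vector $\rho_e=\omega_e$ satisfies Condition B automatically.

### 3.2 Existence

**Theorem 2.** *(a) Under Condition B, a marginalization exists for every choice of marginal rates if*
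$$E\Big(\min_{e\in\mathcal C}\omega_e\Big)<\infty\qquad\text{for every simple directed cycle }\mathcal C.\tag{7}$$
*(b) Let $\rho_e=\omega_e$ be time-constant and independent of $X(0)$. Suppose that (7) fails for a cycle $\mathcal C$ through a state of positive initial probability. Then there is no marginalization for the rates $h_e=I(e\in\mathcal C)$.*

The proof is in Section S3. Thus (7) is necessary and sufficient for a frailty vector to be compatible with all rates and initial distributions. Also, Theorem 1 holds for no graph with a cycle, since a shared positive stable frailty violates (7).

### 3.3 Uniqueness and stability

Let $d$ be the number of non-absorbing states with $p_j(0)=0$. In an illness-death model in which everyone starts healthy, with or without recovery, $d=1$.

**Theorem 3.** *Assume Condition B and $E\bar\omega^{\,d+3/2}<\infty$. Then every choice of marginal rates has exactly one marginalization. Let $\alpha$ and $\tilde\alpha$ correspond to rates $h$ and $\tilde h$ with $\sum_e\int_0^\tau h_e\le\Lambda$ and $\sum_e\int_0^\tau\tilde h_e\le\Lambda$. Then $\alpha_e\le Kh_e$, and*
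$$\iint\Big(\sqrt{L^\alpha_\tau}-\sqrt{L^{\tilde\alpha}_\tau}\Big)^2d\nu\,dF\le K\sum_e\int_0^\tau\Big(\sqrt{f_e}-\sqrt{\tilde f_e}\Big)^2dt.\tag{8}$$
*The constant $K$ depends only on the graph, $\Lambda$, the initial distribution and the law of $(\underline\omega,\bar\omega)$.*

The theorem covers gamma, inverse Gaussian and log-normal frailties, correlated in any way. For a given dependence structure, (8) bounds the error in the entire law of the process by the error in the one-dimensional functions $f_e$.

**Theorem 4.** *For every $d\ge0$ there is a model with that value of $d$, satisfying Condition B with $\underline\omega=1$, for which the following hold. All moments of $\bar\omega$ of order less than $d+3/2$ are finite. Some marginal rates have two marginalizations, and these give different laws to the observed history.*

Theorems 3 and 4 are proved in Sections S4 and S5.

## 4 Consequences for right-censored data with delayed entry

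### 4.1 The regression coefficients

Let $R$ and $C$ be the ages at recruitment and censoring, and suppose that they are independent of $U$ and the history, given $Z$. A subject is sampled if alive at $R$. Under (6), for every dependence structure and every bounded $g$,
$$E\Big[\int_0^\tau g(t,Z)\,I(R<t\le C)\{dN_e(t)-Y_e(t)h_e(t|Z)\,dt\}\ \Big|\ \text{sampled}\Big]=0 .$$
Indeed, the integral vanishes for unsampled subjects, and its unconditional mean is zero by (3). This is the standard moment condition for rate models (Pepe and Cai, 1993; Lin et al., 2000). It leads to the partial likelihood equations with corrected risk sets, which can therefore be used without knowing the frailty distribution.

This bears on the colorectal cancer analysis of Gorfine et al. (2019). For the effect of the genetic score on death after diagnosis, partial likelihood gave $-0.003$ in men and $-0.273$ in women. Their frailty fit gave $0.421$ and $0.208$. The two methods target different quantities. The first estimates the population-level coefficient in (6). By Section 2.1, the second estimates the coefficient for a subject diagnosed at age zero in their conditional model.

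### 4.2 Ages below the minimal recruitment age

No one is observed below the minimal recruitment age $c_L$. Gorfine et al. (2019) filled this gap from a life table for disease-free mortality, and suggested a similar step for early-onset diseases. Theorem 1 does this for all three transitions together.

**Corollary 1.** *Let $Z$ be bounded, with a known distribution at birth. Suppose that external data give integrable population rates $\bar h_e$, $e=12,13,23$, on $[0,c_L]$. For any $\gamma_{12},\gamma_{13},\gamma_{23}$, exactly one triple of baselines $h_{0e}$ in (6) reproduces these rates. It is the same for every dependence structure.*

*Proof.* The requirement is $Ef_e(t|Z)=\bar h_e(t)\,Ep_{e^-}(t|Z)$. By (4), it involves only the marginal rates. It is equation (3) with $U=Z$, $\rho_e=\exp(\gamma_e^TZ)$ and $\alpha_e=h_{0e}$, so Theorem 1 applies. Since $Z$ is bounded, $h_{0e}$ is at most a constant times $\bar h_e$, and is integrable. ∎

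## 5 Discussion

In progressive models, population-level rates and individual-level dependence can be specified separately, and together they determine the process. With cycles this remains true under moment conditions that the gamma, inverse Gaussian and log-normal frailties satisfy.

Two questions are left open. The example in Theorem 4 uses relative risks that depend on past events, and a smaller exponent may suffice for time-constant frailties. We have also not studied identification or estimation of the dependence structure. Theorem 1 shows that marginal rates place no restriction on it, so that information must come from individual histories.

# Supplementary Material

## S1 Proof of Lemma 1

Given diagnosis at $t_1$ and survival to $t$, the frailty has density proportional to $\omega e^{-y\omega}$ with respect to its original law, where
$$y=A_{1\cdot}(t_1)-A_{23}(t_1)+A_{23}(t)>0.$$
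Hence $h_{23}(t|t_1)=\alpha_{23}(t)m(y)$, with $m=-\phi^{(2)}/\phi^{(1)}$; compare Xu et al. (2010) for the gamma case. The derivative of $m$ is minus the variance of this conditional law, so $m$ is strictly decreasing. Thus $h_{23}$ is free of $t_1$ exactly when $A_{1\cdot}-A_{23}$ is constant.

For the gamma frailty, $m(y)=(1+\theta)/(1+\theta y)$ and $h_{1k}=\alpha_{1k}/(1+\theta A_{1\cdot})$. This gives $h_{23}=(1+\theta)(h_{12}+h_{13})$. The baseline hazards are positive, and exponentials $\exp(\gamma^Tz)$ with distinct $\gamma$ are linearly independent on an open set. The three coefficient vectors therefore coincide. ∎

## S2 Proofs of Theorem 1 and Proposition 1

We first solve the problem for one state. As in Perron's method, the solution is obtained as the largest subsolution.

The subjects entering the state form a finite measure space $(\mathcal V,\mu)$, with entry times $s(v)\in[0,\tau]$. There are finitely many exits $e$, with positive relative risks satisfying $\int_{s(v)}^\tau\rho_e(t,v)a(t)\,dt<\infty$. Let $f_e\ge0$ be integrable. Assume that
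$$p(t)=\mu(s\le t)-\sum_e\int_0^tf_e\ \ge\ 0,$$
and that $f_e=0$ on $\{p=0\}$. Define
$$S^\alpha(t,v)=I\{s(v)\le t\}\exp\Big(-\sum_e\int_{s(v)}^t\rho_e\alpha_e\Big),\qquad g_e^\alpha(t)=\alpha_e(t)\int\rho_e(t,v)S^\alpha(t,v)\,d\mu .$$

For one subject with total hazard $\lambda$, the function $S(t)=\exp(-\int_s^t\lambda)$ can be discontinuous in only one way. It may be positive at some $t^*<\tau$ and zero at all later times. We have $S(t)+\int_s^t\lambda S=1$ except after such a drop, where the left side equals $1-S(t^*)$. Integrating over $v$ gives
$$\int S^\alpha(t,v)\,d\mu+\sum_e\int_0^tg_e^\alpha\ \le\ \mu(s\le t).\tag{S1}$$
Equality holds for all $t$ if and only if $S^\alpha(\cdot,v)$ is continuous on $[s(v),\tau]$ for almost all $v$. Call $\alpha$ *regular* if this is so and $\alpha=0$ on $\{p=0\}$.

**Lemma 2.** *Exactly one regular $\alpha$ satisfies $g^\alpha=f$ almost everywhere.*

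*Proof.* Call $\alpha$ a *subsolution* if it is regular and $g^\alpha\le f$ almost everywhere. The zero function is a subsolution. By equality in (S1), every subsolution satisfies $\int S^\alpha(t,v)\,d\mu\ge p(t)$.

*Step 1: the maximum of two subsolutions $\alpha,\beta$ is a subsolution.* We have
$$S^\alpha S^\beta\le S^{\alpha\vee\beta}\le\min(S^\alpha,S^\beta).$$
The upper bound gives $g_e^{\alpha\vee\beta}\le\max(g_e^\alpha,g_e^\beta)\le f_e$. If $S^{\alpha\vee\beta}$ is positive at $t^*<\tau$, so are $S^\alpha$ and $S^\beta$. By continuity they stay positive just after $t^*$, and the lower bound rules out a drop.

*Step 2: there is a largest subsolution.* Put $J(\alpha)=\sum_e\int_0^\tau\arctan\alpha_e$. By Step 1, there is an increasing sequence of subsolutions $\alpha^n$ along which $J$ tends to its supremum over all subsolutions. Let $\alpha^*$ be the limit. By monotone convergence, $S^{\alpha^n}\downarrow S^*=S^{\alpha^*}$, and $\int S^*(t,v)\,d\mu\ge p(t)$.

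For almost all $t$ with $p(t)>0$, we have $\alpha_e^n(t)\le f_e(t)/\int\rho_eS^*d\mu<\infty$. Hence $\alpha^*$ is finite almost everywhere.

Next, $g_e^{\alpha^n}(t)\to g_e^{\alpha^*}(t)$ for almost all $t$. This is trivial if $\alpha_e^*(t)=0$. Otherwise $\alpha_e^n(t)>0$ for some $n$, which forces $\int\rho_eS^{\alpha^n}d\mu<\infty$, and dominated convergence applies. Thus $g^{\alpha^*}\le f$. Since $f$ is integrable, equality in (S1) also passes to the limit.

So $\alpha^*$ is a subsolution that maximizes $J$. By Step 1, it dominates every subsolution almost everywhere.

*Step 3: $g^{\alpha^*}=f$.* Suppose that, for some $e$, the deficit $\delta=f_e-g_e^{\alpha^*}$ is positive on a set $B$ of positive measure. Then $p>0$ on $B$. We construct a larger subsolution.

Put $\rho^n=\rho_e\wedge n$. For a measurable function $\beta$ with $0\le\beta\le a$, let
$$R_n(\beta)(t)=\int\rho^n(t,v)\,S^*(t,v)\exp\Big(-\int_{s(v)}^t\rho^n\beta\Big)d\mu .$$
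Define $R(\beta)$ in the same way with $\rho_e$. On $B$, $R_n(\beta)$ is finite and positive. The map $\beta\mapsto I_B\min\{a,\delta/R_n(\beta)\}$ preserves order and limits of increasing sequences. Its iterates from zero therefore increase to a fixed point $\beta_n$. We have $\beta_nR_n(\beta_n)\le\delta I_B$, with equality on $B\cap\{\beta_n<a\}$.

Pass to a subsequence along which $\beta_n/a$ converges weak* in $L^\infty$, and call the limit $\beta/a$. For each $v$, $\rho^na\to\rho_ea$ in $L^1[s(v),\tau]$. Hence $\int_{s(v)}^t\rho^n\beta_n\to\int_{s(v)}^t\rho_e\beta$ for every $t$. By dominated convergence, $a\rho^nS^*\exp(-\int_{s(v)}^t\rho^n\beta_n)$ then converges in $L^1(dt)$. So, for every measurable set $Q$ of times,
$$\int_Q\beta_n\rho^nS^*e^{-\int_{s(v)}^t\rho^n\beta_n}\,dt\ \to\ \int_Q\beta\rho_eS^*e^{-\int_{s(v)}^t\rho_e\beta}\,dt .$$
The left side is at most 1. Integrating over $v$ gives $\int_Q\beta_nR_n(\beta_n)\to\int_Q\beta R(\beta)$. Therefore $\beta R(\beta)\le\delta I_B$ almost everywhere.

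The function $\beta$ is not null. If it were, then $\int\beta_n/a\to0$, and the measure of $\{\beta_n=a\}$ would tend to zero. This would give $\int_B\beta_nR_n(\beta_n)\to\int_B\delta>0$, whereas the limit is $\int_B\beta R(\beta)=0$.

Now add $\beta$, which vanishes outside $B$, to $\alpha_e^*$. This multiplies $S^*$ by a continuous factor that is at most 1. It raises $g_e$ by at most $\beta R(\beta)$ and raises no other component of $g$. The result is a subsolution, contradicting Step 2.

*Step 4: uniqueness.* A regular solution $\alpha$ is a subsolution, so $\alpha\le\alpha^*$ and $S^\alpha\ge S^*$. Both functions integrate to $p(t)$, so for each $t$ they agree $\mu$-almost everywhere. Thus $\alpha_eR_e=f_e=\alpha_e^*R_e$, where $R_e=\int\rho_eS^*d\mu$ is positive on $\{p>0\}$. Where $R_e$ is finite, we can cancel it. Where it is infinite, both baselines vanish because $f_e$ is finite. ∎

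*Proof of Theorem 1.* Number the states so that every transition leads upward. Suppose that the exits of all states below $j$ have baselines satisfying (5).

Let $\mathcal V$ consist of the pairs $(u,x)$ in which $x$ ends by entering $j$, or $x$ is empty and the initial state is $j$. Let $s$ be the entry time, and put $d\mu=L_s^\alpha\,d\nu\,dF$. This measure involves only baselines already assigned. By Tonelli's theorem,
$$\mu(s\le t)=p_j(0)+\sum_{e^+=j}\int_0^tf_e .$$
By (4), the function $p$ of Lemma 2 is therefore $p_j$. Moreover, $g_e^\alpha=\alpha_er_e^\alpha$ for the exits of $j$, and $\int S^\alpha(t,v)\,d\mu$ is the mass that $L_t^\alpha$ gives to $\{X(t)=j\}$.

Lemma 2 supplies baselines for the exits of $j$ that satisfy (5) and make this mass equal to $p_j(t)$. Continue through all the states. The total mass at $\tau$ is $\sum_jp_j(\tau)=1$, so $\alpha$ is proper and is a marginalization.

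Conversely, any marginalization satisfies (5) and has state probabilities $p_j$. It gives equality in (S1) in every state, and so is regular. By induction on $j$ and Lemma 2, it is the marginalization just constructed. ∎

*Proof of Proposition 1.* The iteration preserves order. It has $\alpha^*$ as a fixed point, because $r_e^{\alpha^*}$ is finite almost everywhere. The iterates therefore increase to a limit $\alpha\le\alpha^*$, and $g^\alpha=f$ by dominated convergence. Inequality (S1) gives $\int S^\alpha d\mu\le p=\int S^*d\mu$, while $S^\alpha\ge S^*$. The argument of Step 4 now gives $\alpha=\alpha^*$. ∎

## S3 Proof of Theorem 2

We may assume that $\underline\omega\le1\le\omega_e$. Let $\Lambda\ge\sum_e\int_0^\tau h_e$. From (4),
$$p_j(t)\ge e^{-\Lambda}p_j(s)\qquad(s\le t).\tag{S2}$$

We use the following convergence fact. Let $\alpha_e^n=b_e\zeta_e^n$, where $0\le\zeta_e^n\le1$ and $\zeta_e^n\to\zeta_e$ weak*. Let $\rho^n\to\rho$ pointwise. Write $L^n$ and $L$ for the densities (2) at $\tau$ under $(\alpha^n,\rho^n)$ and $(b\zeta,\rho)$. Suppose that, on a set $G$ of pairs $(u,x)$, the number of transitions and the $\rho^n$ are uniformly bounded, and $Y_eb_e\le Ch_e$. Then, for bounded measurable $\xi$,
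$$\iint_G\xi L^n\,d\nu\,dF\to\iint_G\xi L\,d\nu\,dF.\tag{S3}$$
To see this, fix the sequence of types. The integrals in the exponent of (2) converge at each point of $G$. Hence $L^n$ is a product of two factors. The first, $\prod_i\zeta^n_{e_i}(t_i)$, converges weak*. The second converges pointwise and is dominated by a multiple of $\prod_ih_{e_i}(t_i)$, so it converges in $L^1$.

*Step 1: bounded relative risks.* We use a fixed-point argument, as Larsson and Long (2024) do for bounded factors. Suppose that $1/k\le\rho\le k$, and write $\alpha_e=kh_e\zeta_e$ with $k^{-2}\le\zeta_e\le1$. These $\zeta$ form a convex set that is compact and metrizable in the weak* topology. Map this set into itself by
$$\zeta_e\mapsto\frac{E^\alpha Y_e}{k\,E^\alpha(\rho_eY_e)},$$
with $0/0=1$. The laws involved are mutually absolutely continuous, so the times at which $0/0$ occurs do not depend on $\zeta$.

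The expected number of transitions is at most $k^2\Lambda$. Together with (S3), this shows that the numerator and the denominator are continuous in $\zeta$ for each $t$. By bounded convergence the map is weak* continuous. The Schauder–Tychonoff theorem gives a fixed point, which satisfies (3).

*Step 2: passage to the limit.* Put $\rho^n=(\rho\vee n^{-1})\wedge n$, so that $\underline\omega\le\rho_e^n\le\omega_e$. Let $\alpha^n$ be a marginalization for $\rho^n$, with law $P^n$.

Let $\ell(q)$ be the integral over $(0,q)$ of the quantile function of $\underline\omega$. It is increasing, and positive for $q>0$. Since $E^n(\rho_e^nY_e)\ge\ell(p_{e^-})$, we have $\alpha_e^n\le b_e$, where $b_e=f_e/\ell(p_{e^-})$ on $\{p_{e^-}>0\}$ and $b_e=0$ elsewhere. Write $\alpha^n=b\zeta^n$, take a subsequence with $\zeta^n\to\zeta$ weak*, and put $\alpha=b\zeta$.

Let $G_M$ be the set on which $\bar\omega\le M$, there are at most $M$ transitions, and $p_{X(t)}(t)\ge1/M$ at $t=0$ and at every transition time. By (S2), the limit (S3) holds on $G_M$. For large $M$,
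$$P^n(G_M^c)\le\Pr(\bar\omega>M)+\frac\Lambda M+\sum_e\int_0^\tau f_e\,I(p_{e^+}<1/M)\,dt .$$
By (S2), the set $\{p_j=0\}$ is empty or an initial interval. By (4), the inflow to $j$ vanishes almost everywhere on it. The right side therefore tends to zero as $M\to\infty$, and it is free of $n$. It follows that $\alpha$ is proper and that $E^n\xi\to E^\alpha\xi$ for every bounded measurable $\xi$.

*Step 3: convergence of the expected counts.* It remains to show that the total number $N$ of transitions is uniformly integrable under the $P^n$. Then $E^\alpha N_e(t)=\lim E^nN_e(t)=\int_0^tf_e$, which is (5).

Let $\omega^*=\max_{\mathcal C}\min_{e\in\mathcal C}\omega_e$, with $\omega^*=0$ if there are no cycles. It has a finite mean by (7). Any $|\mathcal S|$ consecutive transitions contain a simple cycle, and hence a transition with $\omega_e\le\omega^*$.

Fix $\varepsilon>0$. Let $N'$ count the transitions made when $p_{e^-}(t)<\varepsilon$. Let $N''$ count the other transitions that have $\omega_e\le\omega^*$. Then
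$$N\le|\mathcal S|(1+N'+N''),\qquad E^nN'\le\varepsilon\Lambda .$$
Given $U$, the intensity of $N''$ is at most $\omega^*\sum_eh_e/\ell(\varepsilon)$. So $N''$ is stochastically dominated by a mixed Poisson variable with a finite mean, the same for all $n$. Since $\varepsilon$ is arbitrary, $N$ is uniformly integrable. This proves (a).

For (b), suppose that $\alpha$ is a marginalization. By (5), $\alpha_e=0$ almost everywhere for $e\notin\mathcal C$. For $e\in\mathcal C$ we have $f_e>0$ on $(0,\tau]$, so $\alpha_e>0$ almost everywhere. A subject who starts on $\mathcal C$ stays on it, with total intensity at least $\min_{\mathcal C}\omega_e\cdot\min_{\mathcal C}\alpha_e(t)$. Since the frailty is independent of $X(0)$, it follows that $EN=\infty$. This contradicts (3). ∎

## S4 Proof of Theorem 3

Existence follows from Theorem 2. Let $\alpha$ be any marginalization, set to zero on the null set where (5) fails. Let $\mathcal S_0=\{j:p_j(0)>0\}$ and $c=e^{-\Lambda}\min_{j\in\mathcal S_0}p_j(0)$. Constants $C$ depend only on the quantities listed in the theorem.

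*Step 1: a bound on selection.* For $k\ge1$, let $O_k(t)$ be the event that every transition $(s,e)$ made up to time $t$ has $\alpha_e(s)\le kh_e(s)$. We claim that, for non-absorbing $j$,
$$\Pr\{X(t)=j,\ O_k(t)\mid U\}\le c^{-1}(k\bar\omega)^d\,p_j(t).\tag{S4}$$
For $j\in\mathcal S_0$ the right side is at least 1, by (S2).

Otherwise, erase the cycles from the part of the path that follows its last visit to $\mathcal S_0$. What remains is a route $\pi=(e_1,\dots,e_n)$ from $\mathcal S_0$ to $j$, traversed at increasing times. It enters distinct non-absorbing states outside $\mathcal S_0$, so $n\le d$. Put
$$V_\pi(t)=\int_{0<t_1<\dots<t_n\le t}\ \prod_ih_{e_i}(t_i)\,dt_1\cdots dt_n .$$
Transitions of type $e$ at times with $\alpha_e\le kh_e$ have intensity at most $k\bar\omega h_e$. Applying the compensator formula $n$ times shows that the conditional expected number of such traversals of $\pi$ is at most $(k\bar\omega)^nV_\pi(t)$.

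The Markov process in (4) makes exactly the transitions of $\pi$ on $[0,t]$ with probability at least $cV_\pi(t)$. Hence $\sum_\pi V_\pi(t)\le p_j(t)/c$, which proves (S4).

By dominated convergence we can choose $\Gamma(k)\ge k$ such that
$$c^{-1}k^dE\big[\bar\omega^dI\{\underline\omega<4/\Gamma(k)\}\big]\le1/4 .$$
Suppose that $\Pr\{O_k(t)^c\}\le p_j(t)/2$. Then (S4) gives $\Pr\{X(t)=j,\ \underline\omega\ge4/\Gamma(k)\}\ge p_j(t)/4$. Consequently, for every exit $e$ of $j$,
$$r_e^\alpha(t)\ge p_j(t)/\Gamma(k)\quad\text{and}\quad\alpha_e(t)\le\Gamma(k)h_e(t).\tag{S5}$$

*Step 2: a bound on the baselines.* Divide $[0,\tau]$ into at most $1+2\Lambda e^\Lambda$ intervals, on each of which $\sum_e\int h_e\le e^{-\Lambda}/2$. Let $(t_0,t_1]$ be one of them, and suppose that $\alpha\le k_0h$ on $(0,t_0]$. For the first interval take $k_0=1$. Put $k_{i+1}=\Gamma(k_i)$, and define
$$m_j(t)=\max_{s\le t}p_j(s),\qquad\kappa(j,t)=\#\{i:m_i(t)>m_j(t)\}.$$
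If $s\le t$ and $m_i(s)>m_j(t)$, then $\kappa(i,s)<\kappa(j,t)$. Indeed, every state counted by $\kappa(i,s)$ is counted by $\kappa(j,t)$, and so is $i$ itself.

We show, by induction on $\kappa=\kappa(j,t)$, that (S5) holds with $k=k_\kappa$ for all non-absorbing $j$ and all $t\in(t_0,t_1]$. Transitions up to $t_0$ satisfy $\alpha_e\le k_\kappa h_e$. By the induction hypothesis, so do transitions at times $s\in(t_0,t]$ from states $i$ with $m_i(s)>m_j(t)$. The expected number of all other transitions up to $t$ is
$$\sum_e\int_{t_0}^th_e(s)\,p_{e^-}(s)\,I\{m_{e^-}(s)\le m_j(t)\}\,ds\le\tfrac12e^{-\Lambda}m_j(t)\le\tfrac12p_j(t),$$
by (S2). Hence $\Pr\{O_{k_\kappa}(t)^c\}\le p_j(t)/2$, and (S5) follows.

Each interval requires at most $|\mathcal S|$ applications of $\Gamma$. Passing through all the intervals and using (S4) once more, we obtain
$$\alpha_e\le Ch_e,\qquad r_e^\alpha\ge p_{e^-}/C,\qquad E(Y_e\mid U)\le C\bar\omega^d\,p_{e^-}.\tag{S6}$$

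*Step 3: comparison of two marginalizations.* Let $\tilde\alpha$ be any marginalization for $\tilde h$, and mark its quantities by tildes. Define
$$D(t)=\int\Big(\sqrt{L_t}-\sqrt{\tilde L_t}\Big)^2d\nu,\qquad\Delta(t)=\sum_e\int_0^t\big(\sqrt{\alpha_e}-\sqrt{\tilde\alpha_e}\big)^2\sqrt{p_{e^-}\tilde p_{e^-}}\,ds .$$
Here $D(t)$ is a function of $U$, and $\Delta(\tau)$ is finite by (S6).

We use the Hellinger process (Jacod and Shiryaev, 2003, Chapter IV). By (2), $\sqrt{L_t\tilde L_t}=L_t^{\sqrt{\alpha\tilde\alpha}}e^{-B(t)}$, where
$$B(t)=\tfrac12\sum_e\int_0^tY_e\rho_e\big(\sqrt{\alpha_e}-\sqrt{\tilde\alpha_e}\big)^2ds.$$
The baseline $\sqrt{\alpha\tilde\alpha}$ is proper, because it is integrable and $\rho\le\bar\omega$. Integrating $1-e^{-B(t)}=\int_0^te^{-B}dB$ under its conditional law gives
$$D(t)=\sum_e\int_0^t\big(\sqrt{\alpha_e}-\sqrt{\tilde\alpha_e}\big)^2\int\rho_eY_e\sqrt{L_s\tilde L_s}\,d\nu\,ds\ \le\ C\bar\omega^{d+1}\Delta(t).\tag{S7}$$
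The inequality follows from the Cauchy–Schwarz inequality and (S6). A second application of both gives
$$|r_e-\tilde r_e|\le E\Big[\bar\omega\,\big\{2E(Y_e|U)+2\tilde E(Y_e|U)\big\}^{1/2}D^{1/2}\Big]\le C\,E\big(\bar\omega^{\,d+3/2}\big)\,(p_{e^-}+\tilde p_{e^-})^{1/2}\Delta^{1/2}.$$
Since $r_e+\tilde r_e\ge(p_{e^-}+\tilde p_{e^-})/C$, it follows that $(\sqrt{r_e}-\sqrt{\tilde r_e})^2\le C\Delta$.

By (5),
$$\big(\sqrt{\alpha_e}-\sqrt{\tilde\alpha_e}\big)\sqrt{r_e}=\sqrt{f_e}-\sqrt{\tilde f_e}+\sqrt{\tilde\alpha_e}\,\big(\sqrt{\tilde r_e}-\sqrt{r_e}\big),$$
and the same identity holds with the two models interchanged. Square and add the two identities. Using $\sqrt{p_{e^-}\tilde p_{e^-}}\le C(r_e+\tilde r_e)$ and (S6), we obtain
$$\Delta(t)\le C\sum_e\int_0^\tau\Big(\sqrt{f_e}-\sqrt{\tilde f_e}\Big)^2ds+C\int_0^t\sum_e(h_e+\tilde h_e)\,\Delta\,ds .$$
Gronwall's inequality bounds $\Delta(\tau)$ by a constant times the first term. Taking the expectation of (S7) proves (8). If $h=\tilde h$, then $\Delta(\tau)=0$, and so $\alpha=\tilde\alpha$. ∎

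## S5 Proof of Theorem 4

In the example, a small group of very frail subjects reacts to its own event count in one time interval. Its reaction exactly offsets a change of baseline in the next interval.

Take $\tau=1$ and states $0,\dots,d$, with $X(0)=0$. The transitions are $j\to j+1$ for $j<d$, and a loop at $d$. For $n\ge1$, put
$$I_n=\Big(\frac1{n+1},\frac1n\Big],\qquad\varepsilon_n=2^{-n},\qquad\mu_n=\frac{64}{\varepsilon_{n+1}^2},\qquad w_n=\frac{\mu_n}{|I_{n+1}|}.$$
Then $w_n$ is of order $n^24^n$. Let $U$ take the value $n$ with probability $\pi_n$ proportional to $4^{-n(d+3/2)}$. Thus $Ew_U^q<\infty$ for all $q<d+3/2$. Constants $C$ below do not depend on $n$ or $t$.

*The upward transitions.* Give each of them relative risk $w_U$ and baseline $4^{-n}/|I_n|$ on $I_n$. Let $A$ be the integral of this baseline, so that $A(1/n)=\frac43\,4^{-n}$. Given $U$, $X(t)$ is the minimum of $d$ and a Poisson variable with mean $w_UA(t)$. For $j\le d$ we therefore have
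$$E[w_UI\{X(t)=j\}]\le A(t)^jEw_U^{j+1},\qquad\Pr\{X(t)=j\}\ge A(t)^j/C.\tag{S8}$$
The second bound comes from the subjects with $U=1$. In particular, $b(t)=E[w_UI\{X(t)=d\}]$ is at most $C4^{-nd}$ on $I_n$.

Let $\sigma_n$ be the probability, given $U=n$, of being in state $d$ at the left endpoint of $I_{n+1}$. Since $w_nA\{1/(n+2)\}\ge1$, the $\sigma_n$ are bounded away from zero.

*The loop.* Let $G_n$ be the event that $U=n$, the subject is in state $d$ at the left endpoint of $I_{n+1}$, and at most $\mu_n(1+\varepsilon_{n+1}/2)$ loop events occur in $I_{n+1}$. The interval $I_{n+1}$ precedes $I_n$, so we may define
$$\rho(t)=w_U+c(t)\,I(G_n),\qquad t\in I_n,$$
with $c\ge0$ to be chosen. Consider two loop baselines: $\alpha=1$, and $\tilde\alpha=1+\varepsilon_n$ on $I_n$.

A subject with $U=n$ has relative risk $w_n$ throughout $I_{n+1}$. If the subject is in state $d$ at its left endpoint, the count in $I_{n+1}$ is Poisson. Its mean is $\mu_n$ under $\alpha$ and $\mu_n(1+\varepsilon_{n+1})$ under $\tilde\alpha$.

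Let $\eta_n$ and $\tilde\eta_n$ be the corresponding probabilities that the count is at most $\mu_n(1+\varepsilon_{n+1}/2)$. They do not depend on $c$. Chebyshev's inequality gives $\eta_n\ge15/16$ and $\tilde\eta_n\le1/8$, so $\eta_n-(1+\varepsilon_n)\tilde\eta_n\ge3/4$. On $I_n$, set
$$c(t)=\frac{\varepsilon_n\,b(t)}{\pi_n\sigma_n\{\eta_n-(1+\varepsilon_n)\tilde\eta_n\}}.$$
Then
$$\alpha r^\alpha=b+c\,\pi_n\sigma_n\eta_n=(1+\varepsilon_n)\,(b+c\,\pi_n\sigma_n\tilde\eta_n)=\tilde\alpha r^{\tilde\alpha},$$
and this common value is at most $2b$.

The loop does not affect the state, so the two models have the same marginal rates for all transitions. By (S8), $E\{w_U\mid X(t)=j\}$ is bounded, and these rates are therefore integrable.

On $I_n$,
$$c(t)\le C\,2^{-n}\,4^{-nd}\,4^{n(d+3/2)}=C4^n\le Cw_n .$$
Hence Condition B holds with $\underline\omega=1$ and $\bar\omega$ a constant multiple of $w_U$. Both baselines are integrable, and so proper. They are two marginalizations for the same rates.

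Finally, along a history with no loop events the relative risks are the same in both models, while $\tilde\alpha>\alpha$. The probability of observing no loop event is thus strictly smaller under $\tilde\alpha$, and the two observed laws differ. ∎
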